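# Sharp Sample Complexity of Reliable Reuse: Validating Specialists Against a Shared Base

Claude

*Autonomous unpublished manuscript*

## Abstract

A library of adapted policies saves training only if local evaluation can tell when one of them may replace the base policy. Zhang et al. (2026) formalized this task as reliable reuse. For $J$ specialists, detectable improvement $\gamma$, and error probability $\delta$, they placed the optimal number of cases $n^\star$ between $1/64$ and about $8$ times $\gamma^{-2}\log(J/\delta)$. We close this gap whenever $J/\delta\to\infty$. Uniformly in all three parameters, $n^\star$ is given by a nine-dimensional convex program, up to relative error $O(1/\sqrt{\log(J/\delta)})$. For small $\gamma$, the leading constant has an explicit formula and ranges from $1/2$ to $8$. In general, no common threshold on mean improvement attains it. For large libraries at fixed confidence, we also determine the exact second-order term. All results allow arbitrary dependence among the models' losses.

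## 1 Introduction

Adapting a pretrained policy to each new circuit or scene is expensive, so an operator benefits from trying earlier adaptations first. In the CARVE framework of Zhang et al. [1], the operator runs a frozen base and $J$ saved specialists on the same local cases. It must avoid selecting a specialist that is worse than the base. It must also select some specialist whenever one improves on the base by at least $\gamma$. Every case can cost $J+1$ executions, so the number of cases largely determines the cost of this check.

The main theorem of [1] bounds the smallest sufficient number of cases. For $0<\gamma,\delta\le1/4$,

$$
\frac{\log(J/\delta)}{64\gamma^2}\le n^\star\le\left\lceil\frac{8\log(2J/\delta)}{\gamma^2}\right\rceil. \tag{1}
$$

The two sides differ by a factor of more than $512$, and neither uses the full structure of the problem. The upper bound takes a union bound over $J$ paired differences. However, all differences contain the same base, whose fluctuation should be charged only once. The lower bound gives the base a constant loss. It therefore omits both the noise of the base and its dependence with the specialists.

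We account for both effects exactly. Our contributions are:

- **The leading term of $n^\star$.** We identify $n^\star$ with the value of a small optimization problem, with a nonasymptotic remainder valid for every $J$, $\gamma$, and $\delta$ in (1). A gate based on $2\times2$ tables attains it.
- **An explicit constant and a separation.** We reduce the problem to a scalar formula for small $\gamma$. Retuning the threshold of the gate in [1] cannot attain this value.
- **The second-order term.** At fixed confidence, we find the exact coefficient of $\sqrt{\log J}$. Together, our results determine $n^\star$ within $o(\gamma^{-2}\sqrt{\log(J/\delta)})$ whenever $J/\delta\to\infty$.

## 2 Reliable reuse against a shared base

### 2.1 Paired scores and information budgets

We use the setting of [1]. A library contains a base $M_0$ and specialists $M_1,\ldots,M_J$, with a loss $\ell\in[0,1]$. On a random case $Z$, model $j$ has score $X_j=1-\ell(M_j,Z)$ and mean score $\mu_j$. Its improvement is $\Delta_j=\mu_j-\mu_0$. Hats denote sample means.

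A validator observes all scores on $n$ independent cases and returns $\widehat j\in\{0,\ldots,J\}$. As in [1], it may randomize. It is *reliable* if, for every library and target distribution,

$$
\Pr\Big[\Delta_{\widehat j}\ge0\ \text{ and }\ \big(\max_{j\ge1}\Delta_j\ge\gamma\Rightarrow\widehat j\ne0\big)\Big]\ge1-\delta .
$$

The least $n$ admitting a reliable validator is $n^\star$. Throughout, $J\ge1$, $0<\gamma,\delta\le1/4$, logarithms are natural, and

$$
A=\log J,\qquad B=\log(1/\delta),\qquad L=A+B .
$$

A *pair law* is a distribution $P$ of $(X,Y)\in\{0,1\}^2$, representing one base score and one specialist score. Write $\Delta(P)=\mathbb E_P[Y-X]$, and let $P_X$ be the law of $X$. For budgets $b,l\ge0$, let $N(b,l)$ be the supremum of the real numbers $n\ge0$ for which some pair laws $P,P',Q$ satisfy

$$
\begin{gathered}
\Delta(P)\le0,\qquad \Delta(P')\ge\gamma,\\
n\,\mathrm{KL}(Q\Vert P')\le b,\qquad n\,\mathrm{KL}(Q_X\Vert P_X)\le b,\qquad n\,\mathrm{KL}(Q\Vert P)\le l .
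\end{gathered} \tag{2}
$$

For positive budgets, $1/N(b,l)$ is the minimum of a convex function of nine variables, because KL divergence is jointly convex.

With $(b,l)=(B,L)$, the law $Q$ is an ambiguous table of outcomes. A useful specialist with law $P'$ could plausibly produce it. So could one of $J$ useless specialists with law $P$. Those specialists have $J$ attempts but share one base, so the base marginal receives only the budget $B$.

### 2.2 Admitting a specialist with the fewest cases

**Round.** Replace each observed score $x$ by an independent Bernoulli$(x)$ draw. Let $T_j$ be the empirical pair law of the rounded scores of $M_0$ and $M_j$.

**Test and select.** Put $f(x)=x+3\log(1+x)+7$. Specialist $j$ passes the *table gate* if

$$
\min_{P':\,\Delta(P')\ge\gamma} n\,\mathrm{KL}(T_j\Vert P')\le f(B). \tag{3}
$$

Return any passing specialist, and return the base if there is none.

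**Theorem 1 (Sharp sample complexity).** *There is an absolute constant $C$ such that, for all $J\ge1$ and $0<\gamma,\delta\le1/4$,*

$$
\big|\,n^\star-N(B,L)\,\big|\le\frac{C}{\gamma^2}\sqrt{\frac LB}\,\log(2B).
$$

*In particular, $n^\star=(1+O(L^{-1/2}))\,N(B,L)$ uniformly. The table gate is reliable for every $n>N(f(B),f(L))$ and attains the upper bound.*

Proof sketch. A harmful specialist that passes would supply a triple satisfying (2). Conversely, a feasible triple defines two kinds of target. In one, all specialists follow $P$ and are independent given the base. In the other, the base and one hidden specialist follow $P'$. Tables near $Q$ create too much overlap between the two sample distributions. Appendix A.2 gives the proof.

With probability at least $1-\delta$, *every* specialist passing the table gate has nonnegative improvement. The gate can therefore issue credentials in the repeated-reuse guarantee of [1, Proposition 1].

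For small $\gamma$, the program reduces to one variable. Define

$$
\Psi=\min_{0<s\le1}\,(1+s)\Big(\sqrt B+\sqrt{L+B/s}\Big).
$$

**Proposition 2 (Explicit leading constant).** *For all $J\ge1$ and $0<\gamma,\delta\le1/4$,*

$$
(1-3\gamma)\frac{\Psi^2}{2\gamma^2}\le N(B,L)\le(1+12\gamma)^2\frac{\Psi^2}{2\gamma^2}.
$$

*Hence $n^\star=\big(1+O(\gamma+L^{-1/2})\big)\,\Psi^2/(2\gamma^2)$.*

Proof sketch. Write $Y-X=(Y+sX)-(1+s)X$, and charge the two terms to the budgets $L$ and $B$. A pair law with suitable negative correlation matches the resulting bound. See Appendix A.3.

**Large libraries at fixed confidence.** When $\delta\to0$, the remainder in Theorem 1 is $o(\sqrt L/\gamma^2)$. The next theorem reaches the same precision when $\delta$ stays away from zero.

Let $\mathrm{kl}$ be the Bernoulli divergence, and let $p$ minimize $\mathrm{kl}(x+\gamma,x)$ over $0\le x\le1-\gamma$. Set

$$
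q=p+\gamma,\quad d=\mathrm{kl}(q,p),\quad \lambda=\log\frac{q(1-p)}{p(1-q)},\quad \sigma_0^2=p(1-p),\quad\sigma_1^2=q(1-q).
$$

Let $\bar\Phi$ be the standard normal upper tail, with $\bar\Phi(z_\alpha)=\alpha$. The function

$$
F(r)=\max_{u\in\mathbb R}\ \bar\Phi\Big(\frac u{\sigma_0}\Big)\,\bar\Phi\Big(\frac{r-u}{\sigma_1}\Big)
$$

is continuous and strictly decreases from $1$ to $0$. Define $r_\delta$ by $F(r_\delta)=\delta$, and put $H=\sigma_0z_\delta+r_\delta$.

**Theorem 3 (Exact second-order term).** *Fix $0<\delta_0\le1/4$. As $J\to\infty$, uniformly over $0<\gamma\le1/4$ and $\delta_0\le\delta\le1/4$,*

$$
n^\star=\frac{\log J}{d}+\frac{\lambda H}{d^{3/2}}\sqrt{\log J}+o\Big(\frac{\sqrt{\log J}}{\gamma^2}\Big).
$$

*If also $\gamma\to0$, then $d\sim2\gamma^2$ and*

$$
n^\star=\frac{\log J}{d}+\big(z_\delta+2z_{\sqrt\delta}+o(1)\big)\frac{\sqrt{(\log J)/2}}{\gamma^2}.
$$

Proof sketch. The validator draws one candidate using exponential weights and can confirm it on a negligible number of reserved cases. An incorrect fallback to the base then requires two events. The useful specialist must fail to stand out from the weak ones, and the base must score well enough to block the weak ones. A coupling shows that the normalized logarithm of the weak specialists' total weight is asymptotically independent of both scores. The two probabilities therefore multiply, which produces $F$. Appendix A.4 gives the validator and the matching lower bound.

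## 3 Evaluation of the bounds

The validator of [1] is a *margin gate*. For a threshold $\tau$ fixed in advance, it returns a specialist with $\widehat\Delta_j\ge\tau$ if one exists, and the base otherwise. The next result applies to every threshold and every rule for choosing among passing specialists.

**Proposition 4 (Cost of a common margin).** *Fix $\gamma$, and let $B\to\infty$ with $L/B$ tending to a finite limit. Every reliable margin gate uses at least*

$$
\big(1-O(\gamma)-o(1)\big)\frac{(\sqrt L+3\sqrt B)^2}{2\gamma^2}
$$

*cases.*

Appendix A.5 gives the proof. The following table compares coefficients of $\gamma^{-2}\log(J/\delta)$ when $J/\delta\to\infty$ and then $\gamma\to0$.

| $\log J/\log(1/\delta)$ | $0$ | $1$ | $9$ | $\to\infty$ |
|---|---|---|---|---|
| Lower bound in [1] | $1/64$ | $1/64$ | $1/64$ | $1/64$ |
| Upper bound in [1] | $8$ | $8$ | $8$ | $8$ |
| Lower bound for margin gates | $8$ | $4.87$ | $1.90$ | $1/2$ |
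| **Optimal value $\Psi^2/(2L)$** | **8** | **4.62** | **1.70** | **1/2** |

For example, when $A=9B$, the choice $s=1/6$ gives $\Psi\le\frac{35}{6}\sqrt B$. The corresponding quantity for margin gates is $(3+\sqrt{10})\sqrt B$, so they need over 11% more cases than the table gate. For very large libraries, the sample size prescribed by (1) is asymptotically 16 times the optimum.

## 4 Related Works

The closest result is (1), from which we take the problem and the idea of hiding one useful specialist. Selection against a control is classical in parametric models [2, 3]. For testing many moment inequalities, Chernozhukov, Chetverikov, and Kato [4] obtain the sharp standardized separation $\sqrt{2\log J/n}$. Applied to paired differences of variance up to one, that separation corresponds to $2\gamma^{-2}\log J$ cases. A shared base permits a quarter of this number. Recent work on finding an arm above a known threshold [5] and on comparing models over shared questions [6] studies sequential sampling, whose cost differs from the fixed worst-case size $n^\star$.

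Several of our tools are established. The table gate is a multinomial likelihood-ratio test in the sense of Hoeffding [7], calibrated with Agrawal's inequality [8]. Conditioning on a shared sequence before taking a union bound is standard for random-coding exponents [9]. The quantity $d$ is the sharp form of Pinsker's bound [10], and truncated likelihood ratios are standard in minimax testing [11]. Exponential weights [12] and sample splitting [13] have both been used for inference about the best of many dependent means. To our knowledge, the characterization (2), the formula $\Psi$, and the coefficient $H$ are new.

## 5 Conclusion

The cost of reliable reuse is governed by two information budgets, because the specialists have many chances to fluctuate and their shared base has one. This distinction gives the leading term of $n^\star$, and a finer analysis gives the second-order term at fixed confidence.

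The results are sharp when $J/\delta\to\infty$. When $J/\delta$ stays bounded, the remainder in Theorem 1 has the same order as the main term, and we do not determine the exact constant. The validator for Theorem 3 is an asymptotic construction and is not tuned for small libraries.

## A Proofs

The letter $C$ denotes an absolute constant that may change between occurrences. We write $P^n$ for the law of $n$ independent draws from $P$.

### A.1 Reductions and basic estimates

**Restrict to binary scores.** Rounding preserves all means and keeps the cases independent and identically distributed. Upper bounds therefore need only treat binary scores.

For lower bounds, we use one fixed library, with $Z\in\{0,1\}^{J+1}$ and $X_j=Z_j$. On this library, a reliable validator satisfies

$$
\Pr(\widehat j\ne0)\le\delta\quad\text{whenever all }\Delta_j\le0. \tag{4}
$$

Indeed, mixing the target with a point mass at $(1,0,\ldots,0)$ makes every specialist harmful, and the selection probability is continuous in the mixing weight.

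For a pair law $P$, let $\Pi(P)$ be the target that draws $X_0$ from $P_X$ and then draws $X_1,\ldots,X_J$ conditionally independently from $P_{Y|X=X_0}$.

**Lemma 5.** *We have $1/4<p<1/2<q<3/4$, $\sigma_1\le\sigma_0$, $4\gamma\le\lambda\le16\gamma/3$, and $2\gamma^2\le d\le4\gamma^2$. With $\phi(x)=1-x+xe^\lambda$, every $x\in[0,1]$ satisfies*

$$
(\log\phi)'(x)\ge\lambda/2,\qquad \log\phi(x)\le\lambda(x+\gamma)-d-\lambda^2(x-p)^2/8. \tag{5}
$$

*Proof.* The function $\mathrm{kl}(x+\gamma,x)$ is infinite at $0$, and its derivative tends to $+\infty$ at $1-\gamma$. Thus $p$ is interior, and stationarity gives

$$
\int_p^q\frac{dx}{x(1-x)}=\lambda=\frac{\gamma}{p(1-p)}.
$$

The average of the strictly convex integrand equals its value at $p$. It is therefore not monotone on $[p,q]$, and it is larger at $q$ than at $p$. Hence $p<1/2<q$ and $\sigma_1\le\sigma_0$. Since $\gamma\le1/4$, the remaining bounds on $p,q,\lambda$ follow. Pinsker's inequality gives $d\ge2\gamma^2$, while $d\le\mathrm{kl}(1/2+\gamma,1/2)\le4\gamma^2$.

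Since $\lambda\le4/3$, we have $(\log\phi)'=(e^\lambda-1)/\phi\ge1-e^{-\lambda}\ge\lambda/2$. Consequently $(\log\phi)''=-((\log\phi)')^2\le-\lambda^2/4$. The identity $q=pe^\lambda/\phi(p)$ gives $\log\phi(p)=\lambda q-d$ and $(\log\phi)'(p)=\gamma/\sigma_0^2=\lambda$. Taylor's theorem proves (5). ∎

**Lemma 6.** *For $0\le b\le l$,*

$$
N(b,l)\le8l/\gamma^2,\qquad l\le d\,N(b,l)\le l+32\sqrt{bl}. \tag{6}
$$

*If also $b>0$, $b'\ge b$, and $l'\ge l$, then*

$$
N(b',l')-N(b,l)\le\gamma^{-2}\Big[8(l'-l)+16(b'-b)\sqrt{l'/b}\Big]. \tag{7}
$$

*Proof.* Put $P^\circ=\mathrm{Ber}(p)\otimes\mathrm{Ber}(p)$ and $Q^\circ=\mathrm{Ber}(p)\otimes\mathrm{Ber}(q)$. The triple $(P,P',Q)=(P^\circ,Q^\circ,Q^\circ)$ has divergences $0,0,d$ in (2). Thus $N(b,l)\ge l/d$.

Now let (2) hold with $n>0$. Pinsker's inequality gives $\Delta(Q)\ge\gamma-2\sqrt{b/(2n)}$ and $|\mathbb E_QX-\mathbb E_PX|\le\sqrt{b/(2n)}$. Using $\mathbb E_PY\le\mathbb E_PX$ and Pinsker's inequality again,

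$$
\gamma-3\sqrt{b/(2n)}\le\mathbb E_QY-\mathbb E_PY\le\sqrt{l/(2n)}.
$$

Hence $n\le8l/\gamma^2$. By (5), $\mathrm{kl}(y,x)\ge\lambda y-\log\phi(x)\ge d+\lambda(y-x-\gamma)$. Data processing then yields

$$
l\ge nd-3\lambda\sqrt{bn/2}\ge nd-32\sqrt{bl},
$$

which proves (6).

The function $N$ is nondecreasing and positively homogeneous. It is also superadditive: mix triples feasible for $n_1$ and $n_2$ with weights proportional to $n_1,n_2$, and use joint convexity of KL. Thus $N$ is concave. These properties give

$$
N(b,l')\le\frac{l'}{l}N(b,l),\qquad N(b',l')-N(b,l')\le\frac{b'-b}{b}\big(N(b,l')-N(0,l')\big).
$$

Substituting (6) and $d\ge2\gamma^2$ proves (7). ∎

### A.2 Proof of Theorem 1

**Control the empirical tables.** We use [8, Theorem I.2] with alphabet size four. If $T$ is the empirical law of $n$ independent draws from a pair law $P$, then

$$
\Pr\big(n\,\mathrm{KL}(T\Vert P)\ge y\big)\le(ey/3)^3e^{-y}\qquad(y>3).
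$$

Since $f(x)\le7(1+x)$ and $7^3e^{-7}<1/2$, the right side at $y=f(x)$ is at most $e^{-x}/2$.

Let $P_j$ be the law of $(X_0,X_j)$, and let $*$ index a specialist of greatest improvement. With probability at least $1-\delta$,

$$
n\,\mathrm{KL}(T_*\Vert P_*)\le f(B),\qquad n\,\mathrm{KL}(T_j\Vert P_j)\le f(L)\quad\text{for all }j. \tag{8}
$$

**Verify the gate.** Assume (8) and $n>N(f(B),f(L))$. If $\Delta_*\ge\gamma$, then $*$ passes, with $P'=P_*$.

All tables share the same base marginal. Data processing in the first inequality of (8) therefore gives $n\,\mathrm{KL}((T_j)_X\Vert(P_j)_X)\le f(B)$ for every $j$. If a specialist with $\Delta_j\le0$ passed with minimizer $P'$, then $(P_j,P',T_j)$ would satisfy (2) with budgets $(f(B),f(L))$. This contradicts the choice of $n$.

The gate is thus reliable, and $n^\star\le N(f(B),f(L))+1$. The upper bound follows from (7) and $\log(1+L)\le\log(1+B)+2\sqrt{L/B}$.

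**Bound the error by an overlap.** Let $P,P',Q$ have full support, with $\Delta(P)\le0$ and $\Delta(P')\ge\gamma$. Define the pair law $S(x,y)=P_X(x)Q(y|x)$. We claim that a reliable validator with $n$ cases forces

$$
\delta\ge0.3\sum_{x,y\in\{0,1\}^n}\min\big\{S^n(x,y),\ JP^n(x,y),\ P'^{\,n}(x,y)\big\}. \tag{9}
$$

Take $\Pi(P)$ as the null target. In alternative $j$, draw $(X_0,X_j)$ from $P'$, and draw the other scores conditionally independently from $P_{Y|X=X_0}$. Write $x,y_1,\ldots,y_J$ for the observed score sequences. The uniform mixture of the alternative sample laws has likelihood ratio $\sum_j\Lambda_j/J$, where $\Lambda_j=P'^{\,n}(x,y_j)/P^n(x,y_j)$.

Returning the base is an error under every alternative. Together with (4), this gives

$$
2\delta\ge\mathbb E_{\rm null}\min\Big\{1,\sum_j\Lambda_j/J\Big\}.
$$

Given $x$, the $\Lambda_j$ are independent and identically distributed under the null. Let $m(x)=\mathbb E[\min\{1,\Lambda_1/J\}\mid x]$. For nonnegative numbers, $\min\{1,\sum_jv_j\}\ge1-\prod_j(1-\min\{1,v_j\})$. The conditional expectation of the minimum is therefore at least

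$$
1-(1-m(x))^J\ge0.6\min\{1,Jm(x)\}. \tag{10}
$$

Averaging over $x$ yields

$$
\delta\ge0.3\sum_x\min\Big\{P_X^n(x),\ \sum_y\min\{JP^n(x,y),P'^{\,n}(x,y)\}\Big\}.
$$

Since $P_X^n(x)=\sum_yS^n(x,y)$, this proves (9). In particular, $n^\star\ge1$. In the rest of the proof, $n=n^\star$.

**Treat bounded $B$.** Suppose $B\le B_0$, where $B_0$ is an absolute constant chosen below. Apply (9) to $(P^\circ,Q^\circ,Q^\circ)$, for which $S=Q^\circ$.

Under $(Q^\circ)^n$, the log likelihood ratio against $(P^\circ)^n$ has mean $nd$ and variance at most $n\lambda^2/4$. If $A\ge nd+2\lambda\sqrt n$, Chebyshev's inequality and (9) give $\delta\ge0.3\cdot15/16>1/4$, a contradiction. The upper bound already proved gives $\lambda\sqrt n\le C\sqrt L$, so $nd\ge A-C\sqrt L$.

By (6), $dN(B,L)\le A+33\sqrt{B_0L}$. The required lower bound follows in this case.

**Regularize a feasible triple.** For $B>B_0$, set

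$$
b=B-C_1\log B,\qquad l=L-C_1\sqrt{L/B}\,\log B .
$$

We will choose $C_1$ first, and then $B_0$ large enough that $C_1\log B\le B/2$. Then $B/2\le b\le l\le L$.

Suppose that $n<N(b,l)$. Take a triple satisfying (2), and mix it with $(P^\circ,Q^\circ,Q^\circ)$, giving the latter weight $1/B$. Call the result $(P,P',Q)$. The constraints on $\Delta$ still hold, and every cell now has mass at least $1/(16B)$. Joint convexity and the bound $nd\le l+32\sqrt{bl}$ give

$$
n\,\mathrm{KL}(Q\Vert P')\le b,\qquad n\,\mathrm{KL}(Q\Vert S)\le b,\qquad n\,\mathrm{KL}(Q\Vert P)\le l+32\sqrt{L/B}. \tag{11}
$$

Here we used $\mathrm{KL}(Q\Vert S)=\mathrm{KL}(Q_X\Vert P_X)$.

**Find enough tables near $Q$.** Let $a_0$ be a cell of largest $Q$-mass. For each of the other three cells $a$, allow the counts

$$
k_a=\lfloor nQ_a\rfloor-i,\qquad i=0,1,\ldots,\big\lfloor\sqrt{nQ_a/B}\big\rfloor .
$$

These counts are nonnegative because $B\ge1$. Assign the remaining observations to $a_0$. Let $G$ be the event that the sample has one of these count vectors. There are at least $\prod_{a\ne a_0}\sqrt{(1+nQ_a)/(2B)}$ of them, and each satisfies

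$$
|k_a-nQ_a|\le3\big(1+\sqrt{nQ_a/B}\big)\quad\text{for all four cells}. \tag{12}
$$

For $a\ne a_0$, we also have $|k_a-nQ_a|\le\min\{nQ_a,1+\sqrt{nQ_a}\}\le2\sqrt{nQ_a}$. Thus $|k_{a_0}-nQ_{a_0}|\le6\sqrt{nQ_{a_0}}$. The inequality $\mathrm{KL}\le\chi^2$ now gives $n\,\mathrm{KL}(k/n\Vert Q)\le48$.

By Stirling's formula, $m!$ is within absolute constant factors of $\sqrt{1+m}\,(m/e)^m$ for all $m\ge0$. Each allowed count vector therefore has $Q^n$-probability at least

$$
\frac{\sqrt{1+n}\;e^{-48}}{C\prod_a\sqrt{1+k_a}}\ge\frac1C\prod_{a\ne a_0}(1+nQ_a)^{-1/2}.
$$

Summing gives $Q^n(G)\ge B^{-3/2}/C$.

**Compare likelihoods on these tables.** Let $R\in\{P',S,P\}$ and $g_a=\log(Q_a/R_a)$. Regularization ensures $|g_a|\le\log(16B)$. We use the elementary inequality $|g|\le(2+|g|)|1-e^{-g/2}|$ and the bound $\sum_a(\sqrt{Q_a}-\sqrt{R_a})^2\le\mathrm{KL}(Q\Vert R)$. They give

$$
\sqrt{Q_a}\,|g_a|\le C\sqrt{\mathrm{KL}(Q\Vert R)}\,\log B .
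$$

By (12), on $G$ we have

$$
\log\frac{Q^n}{R^n}=\sum_ak_ag_a\le n\,\mathrm{KL}(Q\Vert R)+C\Big(1+\sqrt{n\,\mathrm{KL}(Q\Vert R)/B}\Big)\log B .
$$

Now substitute (11). There is an absolute constant $C_2$, independent of $C_1$, such that on $G$,

$$
\max\Big\{\log\frac{Q^n}{P'^{\,n}},\ \log\frac{Q^n}{S^n}\Big\}\le B-(C_1-C_2)\log B,
$$

$$
\log\frac{Q^n}{JP^n}\le B-(C_1-C_2)\sqrt{L/B}\,\log B .
$$

Choose $C_1=C_2+2$. Then (9) gives $\delta\ge0.3\,\delta B^2Q^n(G)\ge\delta\sqrt B/C$, which is impossible when $B_0$ is large enough.

Hence $n^\star\ge N(b,l)$, and (7) completes the lower bound. The relative error estimate follows from $N(B,L)\ge L/(4\gamma^2)$. ∎

### A.3 Proof of Proposition 2

**Convert divergence into a change of mean.** If $g$ takes values in an interval of length two, then

$$
|\mathbb E_Qg-\mathbb E_Rg|\le\sqrt{2\,\mathrm{Var}_Q(g)\,\mathrm{KL}(Q\Vert R)}+2\,\mathrm{KL}(Q\Vert R). \tag{13}
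$$

To verify this standard Bernstein-type bound, let $h=\pm\theta(g-\mathbb E_Qg)$ with $0<\theta<1/2$. The variational formula for KL gives

$$
\mathrm{KL}(Q\Vert R)\ge\mathbb E_Q\log(1+h)-\log\mathbb E_R(1+h)\ge-\frac{\theta^2\,\mathrm{Var}_Q(g)}{2(1-2\theta)}-\mathbb E_Rh .
$$

Optimizing over the sign and $\theta$ proves (13).

**Bound every feasible triple.** Let (2) hold with budgets $(B,L)$, and fix $0<s\le1$. We have

$$
\gamma\le(\mathbb E_{P'}-\mathbb E_Q)(Y-X)+(\mathbb E_Q-\mathbb E_P)(Y+sX)-(1+s)(\mathbb E_Q-\mathbb E_P)X .
$$

Apply (13) to the first two terms and Pinsker's inequality to the third. Under $Q$,

$$
s\,\mathrm{Var}(Y-X)+\mathrm{Var}(Y+sX)=(1+s)\big(\mathrm{Var}\,Y+s\,\mathrm{Var}\,X\big)\le(1+s)^2/4 .
$$

Cauchy–Schwarz therefore gives

$$
\gamma\le\frac{(1+s)\big(\sqrt{L+B/s}+\sqrt B\big)}{\sqrt{2n}}+\frac{4L}{n}.
$$

Minimize over $s$ and let $n\uparrow N=N(B,L)$. Since $N\ge L/(4\gamma^2)$ and $\Psi\ge\sqrt L$,

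$$
\gamma\sqrt{2N}\le\Psi+8\sqrt2\,\gamma\sqrt L\le(1+12\gamma)\Psi .
$$

**Construct a matching triple.** By continuity, some $c\in(1/\sqrt2,1]$ satisfies

$$
(1+2c)\sqrt{1-c^2}=(2c^2-1)\sqrt{A/B}.
$$

Put $s=(2c^2-1)/(1+2c)\in(0,1/3]$. Then

$$
1+s=2c(c-s),\qquad (c-s)^2-s=s^2+1-c^2=s^2L/B. \tag{14}
$$

In particular, $\sqrt{L+B/s}=\sqrt B\,(c-s)/s$, and so $\Psi\le\sqrt B\,c(1+s)/s$.

Let $P$ have uniform marginals and $P(X\ne Y)=c^2$. Write $\tilde X=2X-1$ and $\tilde Y=2Y-1$, so that $\mathbb E_P[\tilde Y\mid X]=(1-2c^2)\tilde X$. Define

$$
\theta=\frac{2s\gamma}{c(1+s)},\qquad g_1=\frac{\theta(\tilde Y+s\tilde X)}{2cs},\qquad g_2=\frac{\theta(\tilde Y-\tilde X)}{2c}.
$$

Both functions have mean zero under $P$, with $|g_1|\le2\gamma$ and $|g_2|\le\gamma$. Thus $Q=(1+g_1)P$ and $P'=(1+g_1+g_2)P$ are pair laws. Direct calculation using (14) gives

$$
\Delta(P)=0,\qquad\Delta(P')=\frac{\theta c(1+s)}{2s}=\gamma,
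$$

$$
\mathbb E_Pg_2^2=\theta^2,\qquad\mathbb E_P[g_1\mid X]=-\theta\tilde X,\qquad\mathbb E_Pg_1^2=\theta^2L/B .
$$

Apply the inequality $u\log(u/v)-u+v\le(u-v)^2/(2\min\{u,v\})$ to the densities relative to $P$ and $P_X$. The three divergences in (2) are then at most $\theta^2/(2(1-3\gamma))$ times $1$, $1$, and $L/B$, respectively. Hence

$$
N(B,L)\ge(1-3\gamma)\frac{2B}{\theta^2}\ge(1-3\gamma)\frac{\Psi^2}{2\gamma^2}.\qquad∎
$$

### A.4 Proof of Theorem 3

By compactness, it suffices to treat sequences with $J\to\infty$ along which $p,q,\delta$ converge. Then $\sigma_0,\sigma_1,z_\delta,r_\delta,H$ converge too. In limiting probabilities, these symbols denote their limits. "With high probability" means with probability tending to one.

Since $F(0)\ge1/4\ge\delta$, we have

$$
r_\delta\ge0,\qquad H\ge\sigma_0z_\delta\ge\sigma_1z_\delta>0. \tag{15}
$$

Write $t=\lambda\sqrt n$. By Lemma 5, for bounded $h_0$, the choice

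$$
n=\big\lfloor A/d+h_0\lambda d^{-3/2}\sqrt A\big\rfloor \tag{16}
$$

gives $t\asymp\sqrt A\to\infty$ and $nd=A+(h_0+o(1))t$. Fix $\zeta>0$. We show that $h_0=H-\zeta$ is insufficient, and that $h_0=H+2\zeta$ suffices with $o(\sqrt A/\gamma^2)$ extra cases.

**Construct the hard targets.** Take $h_0=H-\zeta$. Let $u$ attain the maximum defining $F(r_\delta)$ at the limiting parameters, and set $x=u+\sigma_0z_\delta$. We have $x>0$. Otherwise (15) would give $(r_\delta-u)/\sigma_1\ge z_\delta$, and hence $F(r_\delta)<\delta$.

Under the null, all $J+1$ scores are independent Bernoulli$(p)$. Alternative $j$ changes the base mean to $p-x/\sqrt n$ and the mean of specialist $j$ to $q-x/\sqrt n$. Thus $\Delta_j=\gamma$. Let $\Lambda_0$ and $\Lambda_j$ be the sample likelihood ratios for these two changes. The uniform mixture of alternatives has likelihood ratio $\Lambda_0\bar\Lambda$, where $\bar\Lambda=J^{-1}\sum_{j\ge1}\Lambda_j$.

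Under alternative $j$, the variable $\log\Lambda_j$ is an affine function of a binomial count. Its mean is $n\,\mathrm{kl}(q-x/\sqrt n,p)=nd-xt+O(1)$, and its standard deviation is $(\sigma_1+o(1))t$. The central limit theorem gives

$$
\Pr\nolimits_j(\Lambda_j\le J/t)\to\beta:=\bar\Phi\Big(\frac{r_\delta-\zeta-u}{\sigma_1}\Big).
$$

Under the null, $J^{-1}\sum_{j\ge1}\Lambda_j\mathbf 1\{\Lambda_j\le J/t\}$ thus has mean tending to $\beta$ and variance at most $1/t$. It follows that $\mathbb E(\beta-\bar\Lambda)_+\to0$.

**Bound the probability of fallback.** For a reliable validator, (4) says that $\{\widehat j=0\}$ has null probability at least $1-\delta$. The Neyman–Pearson lemma and the central limit theorem for the base count imply

$$
\mathbb E\big[\Lambda_0\mathbf 1\{\widehat j=0\}\big]\ge\bar\Phi(x/\sigma_0-z_\delta)-o(1)=\bar\Phi(u/\sigma_0)-o(1).
$$

Under the null, $\Lambda_0$ has mean one and is independent of $\bar\Lambda$. The average fallback probability under the alternatives is therefore

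$$
\mathbb E\big[\Lambda_0\bar\Lambda\mathbf 1\{\widehat j=0\}\big]\ge\beta\,\mathbb E\big[\Lambda_0\mathbf 1\{\widehat j=0\}\big]-\mathbb E(\beta-\bar\Lambda)_+\ge\beta\,\bar\Phi(u/\sigma_0)-o(1).
$$

Since $\beta\,\bar\Phi(u/\sigma_0)>F(r_\delta)=\delta$, this contradicts reliability. The lower bound follows.

**Define the validator.** Take $h_0=H+2\zeta$ in (16). Put

$$
h=(nd-A)/t=H+2\zeta+o(1),\qquad r=r_\delta+\zeta,\qquad m=\lceil t^{3/4}/\lambda^2\rceil=o(\sqrt A/\gamma^2).
$$

Use $n$ main cases and $m$ reserved cases, with rounded scores. Let $\widehat c_j$ be the empirical covariance of $X_0$ and $X_j$. All hatted statistics refer to the main cases.

Draw $k\in\{1,\ldots,J\}$ with probability proportional to $e^{\lambda n\widehat\Delta_k}$. Then apply the first applicable rule.

1. If some $j$ has $|\widehat c_j|\ge t^{-1/16}$ and $\widehat\Delta_j\ge\gamma-t^{1/4}/\sqrt n$, return such a $j$.
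2. If $\sum_{j\ge1}e^{\lambda n(\widehat\Delta_j-\gamma)}\ge e^{-rt}$, return $k$.
3. If the mean improvement of $k$ on the reserved cases is at least $\lambda t^{-1/3}/2$, return $k$.
4. Return the base.

Consider an arbitrary sequence of targets, and let $*$ index a specialist of greatest improvement. Passing to a subsequence, assume that the law of $V=(X_0,X_*)$ converges, and that $\Delta_*\ge\gamma$ holds either always or never. We show that the limit superior of the error probability is below $\delta$.

**Bound the exponential weights.** Define

$$
\xi_j=\sqrt n(\widehat\mu_j-\mu_j),\qquad w_j=e^{\lambda n(\widehat\mu_j-\mu_0-\gamma)},\qquad W_{\mathcal S}=\sum_{j\in\mathcal S}w_j,\qquad W=\sum_{j\ge1}w_j .
$$

The condition in rule 2 is $t^{-1}\log W\ge\xi_0-r$. Let $\mathcal H=\{j\ge1:\Delta_j<0\}$ be the *harmful* specialists. Let $\mathcal K=\{j\ge1:\Delta_j\le\lambda t^{-1/3}\}\supseteq\mathcal H$ be the *weak* specialists.

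Since $\phi$ is increasing, (5) gives, for every $y\in[\mu_j,1]$,

$$
\mathbb Ew_j\le J^{-1}\exp\big(\lambda n(y-\mu_0)-ht-t^2(y-p)^2/8\big). \tag{17}
$$

The index $k$ is drawn with probability $w_k/W$. For any deterministic set $\mathcal S$, this fact and Markov's inequality give

$$
\Pr(k\in\mathcal S,\ W>tW_{\mathcal S})\le1/t,\qquad\Pr(W_{\mathcal S}>t\,\mathbb EW_{\mathcal S})\le1/t. \tag{18}
$$

Use $y=\mu_0$ for $\mathcal H$ and $y=\min\{1,\mu_0+\lambda t^{-1/3}\}$ for $\mathcal K$. With high probability,

$$
k\in\mathcal H\ \Longrightarrow\ t^{-1}\log W\le-h-t(\mu_0-p)^2/8+o(1), \tag{19}
$$

$$
k\in\mathcal K\ \Longrightarrow\ t^{-2}\log W\le-(\mu_0-p)^2/8+o(1). \tag{20}
$$

**Discard atypical weak specialists.** Put $\eta=t^{-1/8}$ and $\pi_v=\Pr(V=v)$. Let $n_v$ count the main cases with $V=v$. Let $\tilde P_j$ be the law of one case tilted by the density $e^{\lambda X_j}/\phi(\mu_j)$. Call a weak specialist $j$ *typical* if all of the following hold:

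- (i) $|\mu_j-p|\le\eta$.
- (ii) $|\mathrm{Cov}(X_j,\mathbf 1\{V=v\})|\le\eta$ for every $v$.
- (iii) Each of the eight empirical frequencies of $(V,X_j)$ is within $\eta$ of its probability under $\tilde P_j$.

Let $E$ be the event that $|n_v/n-\pi_v|\le\lambda\eta/4$ for every $v$. It holds with high probability by Hoeffding's inequality. For each weak $j$, we claim that

$$
\mathbb E\big[w_j\mathbf 1\{E,\ j\text{ atypical}\}\big]\le16J^{-1}\exp\big(t^{5/3}-t^{7/4}/8\big).
$$

The left side equals $(\mathbb Ew_j)\,\tilde P_j^n(E,\ j\text{ atypical})$. For large $J$, (17) gives $\mathbb Ew_j\le J^{-1}e^{t^{5/3}}$. There are three cases.

- If (i) fails, (17) with $y=\mu_j$ supplies the additional factor $e^{-t^{7/4}/8}$.
- If (ii) fails at $v$, then $\tilde P_j(V=v)-\pi_v=(\log\phi)'(\mu_j)\,\mathrm{Cov}(X_j,\mathbf 1\{V=v\})$ has magnitude at least $\lambda\eta/2$. Hoeffding's inequality gives $\tilde P_j^n(E)\le e^{-t^{7/4}/8}$.
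- Otherwise, atypicality requires (iii) to fail. This has tilted probability at most $16e^{-2n\eta^2}\le16e^{-t^{7/4}/8}$.

The claim follows. Summing over $j$ and applying Markov's inequality shows that, with high probability,

$$
\sum_{j\in\mathcal K\text{ atypical}}w_j\le e^{-t^{3/2}}. \tag{21}
$$

For a typical $j$, conditions (i)–(iii) and $q=pe^\lambda/\phi(p)$ imply

$$
\Pr(V=v,X_j=1)=\pi_vp+O(\eta),\quad \widehat{\Pr}(V=v,X_j=1)=\pi_vq+O(\eta),\quad \frac{n_v}n=\pi_v+O(\eta), \tag{22}
$$

with absolute implied constants. In particular, $\widehat c_j=O(\eta)$.

**Identify the remaining errors.** For large $t$, a typical specialist cannot qualify under rule 1. Any qualifying specialist has $\log w_j\ge-t^{5/4}+t\xi_0$. Since $\xi_0=O_P(1)$, (21) excludes atypical weak specialists as well. Thus rule 1 errs with probability $o(1)$.

The reserved cases are independent of $k$. By Hoeffding's inequality, the test in rule 3 accepts a harmful $k$, or rejects a $k\notin\mathcal K$, with probability at most $e^{-t^{1/12}/8}$.

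Up to probability $o(1)$, an error therefore requires that rule 1 does not apply and that one of the following events occurs:

- (E1) $k\in\mathcal H$ and $t^{-1}\log W\ge\xi_0-r$.
- (E2) $\Delta_*\ge\gamma$, $k\in\mathcal K$, and $t^{-1}\log W<\xi_0-r$.

**Treat targets with no useful specialist.** If $\Delta_*<\gamma$, only (E1) is possible. By (19), up to probability $o(1)$ it implies

$$
\xi_0\le-\sigma_0z_\delta-\zeta-t(\mu_0-p)^2/8+o(1).
$$

If $\mu_0-p$ has a nonzero limit, this event has probability $o(1)$. Otherwise, the central limit theorem bounds its limiting probability by $\bar\Phi(z_\delta+\zeta/\sigma_0)<\delta$.

**Reduce the remaining targets.** Now let $\Delta_*\ge\gamma$. Then

$$
\log W\ge\log w_*=t\xi_*+t^2(\Delta_*-\gamma)/\lambda\ge t\xi_*. \tag{23}
$$

Comparison with (20) shows that $\Pr(k\in\mathcal K)\to0$ unless both $\mu_0-p\to0$ and $\Delta_*-\gamma\to0$. If $\mathrm{Cov}(X_0,X_*)$ has a nonzero limit, then $*$ qualifies under rule 1 with high probability. In each of these situations, the error probability tends to zero.

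We may thus assume that $\mu_0-p$, $\mu_*-q$, and $\mathrm{Cov}(X_0,X_*)$ all tend to zero. Then each $\pi_v$ is bounded away from zero. Moreover, $(\xi_0,\xi_*)$ converges to a pair of independent centered normal variables with variances $\sigma_0^2$ and $\sigma_1^2$.

**Decouple the weak specialists.** Put

$$
U=t^{-1}\log\big(W_{\mathcal K}+e^{-t^{5/4}}\big).
$$

We construct a variable $U'$, independent of $(\xi_0,\xi_*)$, such that $U-U'=o_P(1)$.

For each $v$, take an infinite list of independent cases drawn conditionally on $V=v$. Independently of these lists, take two independent multinomial$(n,\pi)$ vectors $(n_v)$ and $(n'_v)$. Form the main sample from the first $n_v$ entries of each list, and a second sample from the first $n'_v$ entries. As multisets, both samples have the correct law, and the pair is exchangeable.

Primes denote quantities computed from the second sample. The variable $U'$ is independent of $(n_v)$, and $(n_v)$ determines $(\xi_0,\xi_*)$.

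The second sample arises from the first by removing $\kappa=\sum_v(n_v-n'_v)_+$ cases and adding $\kappa$ others. Here $\kappa=O_P(\sqrt n)$, so $\lambda\kappa=O_P(t)$.

Condition on both count vectors and on the first sample as a multiset. For each $v$, the removed cases are sampled without replacement from the existing cases with $V=v$. The added cases are fresh. These operations are independent across $v$.

Let $j$ be typical in the first sample. By (22), its score has conditional mean $q+O(\eta)$ on a removed case and $p+O(\eta)$ on an added case. By [14, Theorem 4], the expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement. Hence the conditional expectation of $w'_j$ is at most

$$
w_j\Big[\big(1-q+qe^{-\lambda}+C\lambda\eta\big)\big(\phi(p)+C\lambda\eta\big)\Big]^{\kappa}\le w_j\,e^{C\eta\lambda\kappa}.
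$$

The last step uses the cancellation $(1-q+qe^{-\lambda})\,\phi(p)=1$.

For an atypical $j$, use $w'_j\le e^{\lambda\kappa}w_j$. Conditional Markov's inequality and (21) now give, with high probability,

$$
W'_{\mathcal K}\le t\,e^{C\eta\lambda\kappa}\,W_{\mathcal K}+e^{\lambda\kappa-t^{3/2}}.
$$

The last term is at most $e^{-t^{5/4}}$ with high probability, and $\eta\lambda\kappa=o_P(t)$. Thus $U'\le U+o_P(1)$. Exchangeability gives the reverse inequality, so $U-U'=o_P(1)$.

**Multiply the two probabilities.** On $\{k\in\mathcal K\}$, (18) and (23) give, outside an event of probability $o(1)$,

$$
W/t\le W_{\mathcal K}+e^{-t^{5/4}}\le2W .
$$

On this event, therefore, $t^{-1}\log W=U'+o_P(1)$. Combine this with (19) and (23). For some deterministic $\varepsilon\to0$, up to probability $o(1)$, the union of (E1) and (E2) implies

$$
\xi_*\le U'+\varepsilon\quad\text{and}\quad\big(U'\le-h+\varepsilon\ \text{ or }\ \xi_0\ge U'+r-\varepsilon\big).
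$$

Condition on $U'=y$. The joint distribution function of $(\xi_0,\xi_*)$ converges uniformly to its continuous limit, so the following bounds are uniform in $y$.

- If $y\le-h+\varepsilon$, the probability is at most $\bar\Phi((H+2\zeta)/\sigma_1)+o(1)$. The limit is below $\delta$ by (15).
- Otherwise, it is at most $\bar\Phi(-y/\sigma_1)\,\bar\Phi((y+r)/\sigma_0)+o(1)\le F(r_\delta+\zeta)+o(1)$. This limit is also below $\delta$.

Since the sequence of targets was arbitrary, the validator is eventually reliable, and $n^\star\le n+m$. Letting $\zeta\downarrow0$ proves the expansion.

**Specialize to small $\gamma$.** If $\gamma\to0$, then $\sigma_0,\sigma_1\to1/2$, $\lambda\sim4\gamma$, and $d\sim2\gamma^2$. When $\sigma_0=\sigma_1=1/2$, log-concavity of $\bar\Phi$ gives $F(r)=\bar\Phi(r)^2$. Hence $H=z_\delta/2+z_{\sqrt\delta}+o(1)$, which yields the second formula. ∎

### A.5 Proof of Proposition 4

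Put

$$
\rho=\lim\sqrt{B/L}\in(0,1],\qquad\theta=\frac{2\gamma}{1+3\rho},\qquad\tau_0=\frac{\theta(1+\rho)}2=\gamma-\rho\theta .
$$

It suffices to prove $n\ge(1-O(\gamma)-o(1))\,2L/\theta^2$. Reliability forces $n\to\infty$ by Theorem 1. By Stirling's formula, a possible empirical law $T$ has probability $\exp(-n\,\mathrm{KL}(T\Vert P)-O(\log n))$ under $P^n$.

**Rule out a high threshold.** Suppose $\tau>\tau_0$. Give every specialist the score $1-X_0$, where $X_0$ is Bernoulli$((1-\gamma)/2)$. Every improvement equals $\gamma$, and the gate errs when $\widehat\Delta_1\le\tau_0$. This event has probability at least $e^{-n(I+o(1))}$, where

$$
I=\mathrm{kl}\Big(\frac{1+\tau_0}2,\frac{1+\gamma}2\Big)=(1+O(\gamma))\frac{\rho^2\theta^2}2 .
$$

Reliability requires $n(I+o(1))\ge B$, which gives the claim.

**Rule out a low threshold.** Suppose $\tau\le\tau_0$. Let $P$ have uniform marginals and $\mathbb E_P[\tilde X\tilde Y]=-\rho$, with $\tilde X,\tilde Y$ as in Appendix A.3. Put $Q=(1+\theta\tilde Y)P$. Then

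$$
\Delta(Q)=\tau_0,\quad\mathrm{KL}(Q_X\Vert P_X)=(1+O(\gamma))\frac{\rho^2\theta^2}2,\quad\mathrm{KL}(Q\Vert P)=(1+O(\gamma))\frac{\theta^2}2 .
$$

Choose empirical laws $T\to Q$ on the support of $P$, with $\Delta(T)\ge\tau_0$. Under $\Pi(P)$, the gate returns a specialist whenever some $T_j$ equals $T$. Conditioning on the base sequence and using (10), this event has probability at least

$$
0.6\min\big\{\Pr((T_1)_X=T_X),\ J\Pr(T_1=T)\big\}.
$$

By (4), either $n(\mathrm{KL}(Q_X\Vert P_X)+o(1))\ge B$ or $n(\mathrm{KL}(Q\Vert P)+o(1))\ge L$. Each inequality gives the claim. ∎
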